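# Minimax Optimality at Every Confidence Level in Quantum PAC Bandits via Additive Error Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an $\varepsilon$-optimal arm among $n$ with probability $1-\delta$ takes $\Theta(n\log(1/\delta)/\varepsilon^2)$ classical samples. When the arms can be queried in superposition, the known upper and lower bounds agree only up to polylogarithmic factors, which hide the entire dependence on $\delta$. We show that the quantum query complexity is
$$\Theta\left(\frac{\sqrt{n\log(1/\delta)}+\log n\,\log(1/\delta)}{\varepsilon}\right),$$
with universal constants. We also obtain tight bounds for selecting $k$ arms and for estimating all the means. The upper bounds follow from a general theorem: any quantum algorithm that makes $Q$ queries to a table of numbers can be run on consistent $\varepsilon$-accurate estimates of the means, with error $\delta$, using $O((Q+\log(2Q)\log(1/\delta))/\varepsilon)$ queries. This requires no assumption on the means, and both terms are necessary.

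## 1 Introduction

We study Probably Approximately Correct (PAC) arm selection with a quantum oracle. A learner faces $n$ Bernoulli arms with unknown means and must return, with probability at least $1-\delta$, an arm whose mean is within $\varepsilon$ of the largest. It may run the simulator that generates the rewards coherently, on a superposition of arms. Its cost is the number of calls to that simulator. Throughout, $L:=\log(1/\delta)$.

The classical problem was settled early. Estimating each mean and taking a union bound costs $O(n(L+\log n)/\varepsilon^2)$ samples. Median elimination (Even-Dar et al., 2002) removes the $\log n$, and the resulting rate $nL/\varepsilon^2$ is optimal (Mannor and Tsitsiklis, 2004).

In the quantum setting, maximum finding combined with amplitude estimation costs $\sqrt n/\varepsilon$ queries up to logarithms (Wiebe et al., 2015). Wang et al. (2021) formalized the model and proved gap-dependent bounds that are tight up to a polylogarithmic factor of degree about six. They asked whether this degree can be lowered, and whether $n$ can be removed from the logarithms as in median elimination.

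These factors are not a minor matter at high confidence. Searching $n$ exact bits costs $\sqrt{nL}$ queries (Buhrman et al., 1999), whereas estimating a single phase costs $L/\varepsilon$ (Mande and de Wolf, 2023). Arm selection contains both tasks, so even the exponent of $L$ is unclear. This leads to our question:

> *How many quantum queries does PAC arm selection require, as a joint function of $n$, $\varepsilon$ and $\delta$?*

**Contributions.** We answer it up to a universal constant, for the more general task of selecting $k$ arms (Theorems 1 and 3). In particular, $O(\sqrt n/\varepsilon)$ queries suffice at constant confidence, which resolves the PAC version of the question of Wang et al. (2021). Our main tool is Theorem 2, which runs an arbitrary query algorithm on estimated inputs and pays for confidence only additively. It also yields the optimal cost of estimating $n$ amplitudes simultaneously (Corollary 1).

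## 2 Preliminaries

An oracle for $p\in[0,1]^n$ is a unitary $O=\sum_i|i\rangle\langle i|\otimes O_i$ with
$$O_i|0\rangle=\sqrt{1-p_i}\,|0\rangle|u_i\rangle+\sqrt{p_i}\,|1\rangle|u_i'\rangle,$$
where $u_i,u_i'$ are arbitrary unit vectors. A *call* to a unitary applies that unitary, its inverse or the identity, according to a control register. Calls to $O$ are *queries*. Operations that do not depend on the oracle are free. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ are universal.

### 2.1 Tables and blocks

Let $\Sigma_\varepsilon:=(\varepsilon\mathbb Z\cap[0,1])\cup\{1\}$, with elements encoded as bit strings. A *table algorithm* accesses a vector $\hat p\in\Sigma_\varepsilon^n$ through the exact oracle $|i\rangle|y\rangle\mapsto|i\rangle|y\oplus\hat p_i\rangle$. One algorithm *simulates* another with error $\delta$ if their output distributions are within $\delta$ in total variation.

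The *block* of a circuit $W$ with ancillas is $B=\langle0|W|0\rangle$, where $|0\rangle$ is the zero state of the ancillas. Every known contraction is the block of a free circuit. With $R=I-2|0\rangle\langle0|$ acting on the ancillas, direct expansion gives
$$\langle0|\,(-WRW^\dagger RW)\,|0\rangle=3B-4BB^\dagger B. \tag{1}$$
This is oblivious amplitude amplification (Berry et al., 2015). If $U$ is unitary and $\|2B-U\|\le\eta\le1$, then the right-hand side is within $\frac32\eta+\frac12((1+\eta)^3-1)\le5\eta$ of $U$.

### 2.2 Learning problem

The learner alternates queries with free operations and measurements, and stops after a possibly random number $\tau$ of queries. Let $p_{(k)}$ be the $k$-th largest mean.

**Definition 1.** An algorithm is *$(k,\varepsilon,\delta)$-PAC* if, for every $p$ and every oracle for $p$, with probability at least $1-\delta$ it stops and returns $k$ distinct arms, each with mean at least $p_{(k)}-\varepsilon$.

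The case $k=1$ is the problem of the introduction. Our bounds are stated in terms of
$$\mathcal C(n,k,\varepsilon,\delta):=\frac{\sqrt{n(k+L)}+L\log n}{\varepsilon}.$$

## 3 Lower Bounds

### 3.1 General lower bound for arm selection

**Theorem 1.** *Let $1\le k\le n/2$, $\varepsilon\le1/32$ and $\delta\le1/10$. Every $(k,\varepsilon,\delta)$-PAC algorithm satisfies*
$$\sup_O\ \mathbb E_O[\tau]=\Omega\big(\mathcal C(n,k,\varepsilon,\delta)\big).$$

The proof is in Appendix A. The square-root term comes from a reduction to Boolean query complexity. The term $L\log n$ cannot come from such a reduction, since $n$ queries reveal a Boolean input with certainty. It needs the following analytic argument.

### 3.2 High-confidence bound for exponential sums

**Proposition 1.** *Let $q(x)=\sum_\nu c_\nu e^{\mathrm i\langle\nu,x\rangle}$ be a finite sum over real frequencies with $\|\nu\|_1\le T$, mapping $\mathbb R^m$ into $[0,1]$. Let $\gamma>0$ and $L\ge100$. Suppose that $q(0)\ge4/5$, and that $q\le e^{-L}$ on*
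$$E:=\{x:\ \|x\|_\infty\le5\gamma,\ \max_jx_j\ge\gamma\}.$$
*Then $T\ge L\log(32m)/(2000\gamma)$.*

*Proof.* Fix $x,y\in\mathbb R^m$. The function $\zeta\mapsto q(x+\zeta y)e^{\mathrm iT\|y\|_\infty\zeta}$ has only nonnegative frequencies, so it is bounded and analytic in the upper half-plane. Its modulus is at most $1$ on the real line. The interval $[-1,1]$ has harmonic measure $1/2$ at $\zeta=\mathrm i$, so the Poisson inequality gives
$$\log|q(x+\mathrm iy)|\le T\|y\|_\infty-\tfrac L2\,\mathbf 1\{x+ty\in E\text{ for all }|t|\le1\}. \tag{2}$$

Put $N=32m$ and $a=3\gamma/\log N$, so that $a(\log2+\pi/2)\le2\gamma$. For $|w|\le1$ and $j\in[m]$, define
$$f_j(w)=-a\log\big(1-(1-\tfrac1N)e^{-2\pi\mathrm ij/m}w\big),$$
using the principal branch. Then $f(0)=0$, $|\operatorname{Im}f_j|\le a\pi/2$ and $-a\log2\le\operatorname{Re}f_j\le3\gamma$.

Let $w=e^{\mathrm i\theta}$ with $|\theta-2\pi j/m|\le1/N$. The argument of the $j$-th logarithm then has modulus at most $2/N$, so $\operatorname{Re}f_j(w)\ge3\gamma-a\log2$. Hence the indicator in (2) equals $1$ at $x+\mathrm iy=f(w)$.

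These $m$ disjoint arcs cover a fraction $1/(32\pi)$ of the circle. Since $\log|q\circ f|$ is subharmonic,
$$-\log\tfrac54\le\log q(0)\le\frac{\pi aT}2-\frac L{64\pi}.$$
For $L\ge100$ we have $\log\frac54\le L/(128\pi)$. Thus $T\ge L/(64\pi^2a)$, which implies the claim. ∎

### 3.3 Interpreting the lower bound

Take $k=1$. When $L\le n/\log^2n$, the bound is $\sqrt{nL}/\varepsilon$, the square root of the classical rate. Beyond that point it is $L\log n/\varepsilon$, so it depends on the number of arms only logarithmically.

The proof shows where the logarithm comes from. On the $j$-th arc, an arm at cyclic distance $d$ from $j$ is raised by roughly $a\log(m/d)$. The alternatives therefore fill about $\log n$ intermediate levels, and no threshold separates high arms from low arms with a margin of order $\varepsilon$. A matching algorithm has to cope with such borderline arms.

## 4 A matching upper bound

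### 4.1 Review of existing upper bounds

**Quantum bandits.** Wiebe et al. (2015) and Wang et al. (2021) make each estimate reliable before searching over the arms. The cost of confidence then multiplies $\sqrt n/\varepsilon$. Wang et al. (2025) study oracles that restrict how many arms a query may address. Even an ideal constant-confidence algorithm, repeated $L$ times, would use $\sqrt n\,L/\varepsilon$ queries. This exceeds $\mathcal C(n,1,\varepsilon,\delta)$ by a factor of order $\min\{\sqrt L,\sqrt n/\log n\}$.

**Error reduction with a promise.** Suppose that every subroutine accepts with probability at most $1/3$ or at least $2/3$. At constant error, logarithmic overheads can then be avoided for search (Høyer et al., 2003), for recovering all the answers (Buhrman et al., 2007), and for arbitrary algorithms by means of transducers (Belovs et al., 2024; Belovs and Jeffery, 2025). Reducing the final error by majority vote turns $Q$ queries into $O(QL)$. Sherstov (2013) obtained an additive dependence on $L$ for polynomials, which does not by itself give an algorithm.

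**Error reduction without a promise.** Bandit means need not stay away from any threshold, so two estimates of the same arm may be rounded differently. The usual remedies are a randomly shifted grid (Ta-Shma, 2013), whose cost is polynomial in the inverse failure probability, or an assumption that excludes borderline values (Rall, 2021).

### 4.2 Additive error reduction

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\mathcal A$ be a table algorithm on $\Sigma_\varepsilon^n$ making at most $Q\ge1$ queries. There is an algorithm making*
$$O\left(\frac{Q+L\log(2Q)}{\varepsilon}\right)$$
*queries with the following property. For every $p\in[0,1]^n$ and every oracle for $p$, it simulates with error $\delta$ the run of $\mathcal A$ on a random table $\hat p$. The entries of $\hat p$ are independent, and $\|\hat p-p\|_\infty\le\varepsilon$ with probability one.*

Thus the learner may act as though all $n$ means had been estimated and written down in advance, at a cost that does not depend on $n$. With $\varepsilon=1/10$, the theorem also composes any $Q$-query algorithm with bounded-error subroutines using $O(Q+L\log(2Q))$ calls.

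The proof, in Appendix B, has three ingredients.

1. We use phase estimation with a compactly supported window, built from a product of sinc functions as in Ingham (1934). Its error is bounded and its running time has an almost exponential tail.
2. Each arm has a private register, and a reflection exchanges its empty state with the state produced by the estimator. This is the device behind Zhandry's (2019) compressed oracle. It makes repeated answers consistent.
3. All these reflections share one budget, by the next lemma.

**Lemma 1 (amortization).** *Let $\Gamma$ be an oracle and let $U=2\sum_u\lambda_uB_u$ be unitary. Here $\lambda$ is a known probability vector with finite support, and $B_u$ is the block of a known circuit making $c_u$ calls to $\Gamma$. For $\sigma\in(0,1]$, put $\mu=\sum_u\lambda_ue^{3\sigma c_u}$. Then any algorithm making $K$ calls to $U$ can be simulated with error $\delta\le1/2$ using*
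$$O\left(\frac{K\log\mu+\log(1/(\sigma\delta))}{\sigma}\right)$$
*calls to $\Gamma$.*

This is the budget that a Chernoff bound would give if the $K$ costs were drawn independently from $\lambda$, although the branches here must interfere.

The proof is in Appendix C. Charging only the branches that make a call is the Las Vegas viewpoint of Belovs and Yolcu (2023), and our scheduling of those branches follows the sequential composition of transducers (Belovs et al., 2024). We combine these with de la Vallée Poussin summation and a Cauchy estimate. Related combinations of transducer runs have, we believe, been used recently for high-precision Hamiltonian simulation, and we claim no priority for that device.

### 4.3 An optimal algorithm

It remains to solve the problem on a table. The next lemma is proved in Appendix D.

**Lemma 2.** *The $k$ largest entries of a table of size $n$ can be found with probability $1-\delta$ using at most $\min\{n,O(\sqrt{n(k+L)})\}$ queries.*

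**Theorem 3.** *For $1\le k\le n/2$, $\varepsilon\le1$ and $\delta\le1/2$, there is a $(k,\varepsilon,\delta)$-PAC algorithm that always makes $O(\mathcal C(n,k,\varepsilon,\delta))$ queries.*

*Proof.* Take the algorithm of Lemma 2 with error $\delta/2$, and apply Theorem 2 with accuracy $\varepsilon/2$ and error $\delta/2$. The query bound follows because $Q\le n$.

With probability at least $1-\delta$, the output $\widehat S$ satisfies $p_i\ge p_j-\varepsilon$ for all $i\in\widehat S$ and $j\notin\widehat S$. Either $\widehat S$ consists of $k$ best arms, or some $j\notin\widehat S$ has $p_j\ge p_{(k)}$. In both cases $\widehat S$ is correct. ∎

**Corollary 1.** *For $n\ge2$, $\varepsilon\le1/64$ and $\delta\le1/10$, estimating all $n$ means within $\varepsilon$ with probability $1-\delta$ has query complexity $\Theta((n+L\log n)/\varepsilon)$. In particular, the bound of Theorem 2 is optimal for every $Q\ge2$.*

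*Proof.* For the upper bound, apply Theorem 2 to the algorithm that reads the whole table, for which $Q=n$. Conversely, such estimates give a $(\lfloor n/2\rfloor,2\varepsilon,\delta)$-PAC algorithm, so Theorem 1 applies. ∎

## 5 Conclusion and perspective

We determined the minimax query complexity of quantum PAC arm selection jointly in $n$, $k$, $\varepsilon$ and $\delta$. The same simulation theorem turns any table algorithm into a bandit algorithm, with an optimal additive price for confidence.

Our bounds are worst-case over the means, and they count only queries. The simulation keeps one register per arm and uses many free gates between queries, so it does not run in sublinear time as written. This leaves a computational question:

> *Can the rate of Theorem 3 be attained with a number of gates that exceeds the number of queries by only a polylogarithmic factor?*

At most $Q$ private registers are nonempty in any branch, so a sparse representation is a natural first step. The scheduler of Lemma 1 would also need a more economical implementation.

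## References

- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf (2001). Quantum lower bounds by polynomials. *JACM*.
- A. Belovs, S. Jeffery (2025). Space-efficient quantum error reduction without log factors. arXiv:2502.09249.
- A. Belovs, S. Jeffery, D. Yolcu (2024). Taming quantum time complexity. *Quantum*.
- A. Belovs, D. Yolcu (2023). One-way ticket to Las Vegas and the quantum adversary. Preprint.
- D. Berry, A. Childs, R. Cleve, R. Kothari, R. Somma (2015). Simulating Hamiltonian dynamics with a truncated Taylor series. *Physical Review Letters*.
- G. Brassard, P. Høyer, M. Mosca, A. Tapp (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics*.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- H. Buhrman, I. Newman, H. Röhrig, R. de Wolf (2007). Robust polynomials and quantum algorithms. *Theory of Computing Systems*.
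- R. Cleve, D. Gottesman, M. Mosca, R. Somma, D. Yonge-Mallo (2009). Efficient discrete-time simulations of continuous-time quantum query algorithms. *STOC*.
- E. Even-Dar, S. Mannor, Y. Mansour (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
- R. Floyd, R. Rivest (1975). Expected time bounds for selection. *Communications of the ACM*.
- M. de Graaf, R. de Wolf (2002). On quantum versions of the Yao principle. *STACS*.
- P. Høyer, M. Mosca, R. de Wolf (2003). Quantum search on bounded-error inputs. *ICALP*.
- A. E. Ingham (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*.
- N. Mande, R. de Wolf (2023). Tight bounds for quantum phase estimation and related problems. arXiv:2305.04908.
- S. Mannor, J. Tsitsiklis (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.
- P. Rall (2021). Faster coherent quantum algorithms for phase, energy, and amplitude estimation. *Quantum*.
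- A. Sherstov (2013). Making polynomials robust to noise. *Theory of Computing*.
- A. Ta-Shma (2013). Inverting well conditioned matrices in quantum logspace. *STOC*.
- D. Wang, X. You, T. Li, A. Childs (2021). Quantum exploration algorithms for multi-armed bandits. *AAAI*.
- X. Wang et al. (2025). Quantum best arm identification with quantum oracles. *AAAI*.
- N. Wiebe, A. Kapoor, K. Svore (2015). Quantum algorithms for nearest-neighbor methods for supervised and unsupervised learning. *Quantum Information and Computation*.
- R. de Wolf (2008). A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. arXiv:0802.1816.
- M. Zhandry (2019). How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*.

# Appendix

## A Proof of Theorem 1

We use two known results about Boolean inputs.

- **(F1)** (Beals et al., 2001.) The acceptance probability of a $Q$-query algorithm is a polynomial of degree at most $2Q$ in the input bits. For $1\le k\le n/2$, deciding with error $1/3$ whether $b\in\{0,1\}^n$ has at least $k$ ones takes $\Omega(\sqrt{nk})$ queries.
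- **(F2)** (Buhrman et al., 1999; de Wolf, 2008, Theorem 1.) For $\eta\in[2^{-m},1/3]$, a polynomial within $\eta$ of OR on $\{0,1\}^m$ has degree $\Omega(\sqrt{m\log(1/\eta)})$.

For $x\in\mathbb R^n$, let $O_x$ rotate the reward qubit of arm $i$ by the angle $\pi/4+x_i/2$. Its means are $(1+\sin x_i)/2$. Put $\gamma=\arcsin(8\varepsilon)$, so that $\gamma\le9\varepsilon$ and $5\gamma<\pi/2$.

### A.1 Reduction to Boolean queries

The following is a form of fractional-query simulation (Cleve et al., 2009).

**Lemma 3.** *Let $x^0$ be known and $b\in\{0,1\}^n$ unknown. An algorithm making $T$ queries to $O_{x^0+\gamma b}$ can be simulated with error $\eta\le1/2$ using $O(\gamma T+\log(1/\eta))$ queries to $b$.*

*Proof.* Let $R_{\gamma/2}$ be the rotation by $\gamma/2$. Then $O_{x^0+\gamma b}=O_{x^0}U$, where
$$U=I+\tfrac\gamma2B,\qquad B=\operatorname{diag}(b)\otimes\tfrac2\gamma(R_{\gamma/2}-I).$$
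The first factor of $B$ is the block of a one-query circuit, and the second is a known contraction. Apply Lemma 1 with $\sigma=1$, weight $1/2$ on $I$, weight $\gamma/4$ on $B$, and the remaining weight on the zero operator. Then $\mu=1+(e^3-1)\gamma/4\le1+5\gamma$. ∎

### A.2 The three terms

We may assume that $\bar\tau:=\sup_O\mathbb E_O[\tau]$ is finite. Stop the algorithm after $T=\lfloor10\bar\tau\rfloor$ queries. By Markov's inequality, it still returns a correct set with probability at least $4/5$. It returns an incorrect set with probability at most $\delta$.

Give arms $1,\dots,k-1$ mean $1$ and arm $k$ mean $1/2+2\varepsilon$. Parametrize the remaining $m=n-k\ge n/2$ arms by $x\in\mathbb R^m$, and let $q(x)$ be the probability of returning $\{1,\dots,k\}$.

Amplitudes have degree at most $T$ in the variables $e^{\pm\mathrm ix_j/2}$, so $q$ is an exponential sum with $\|\nu\|_1\le T$. At $x=0$ the set $\{1,\dots,k\}$ is the only correct one, so $q(0)\ge4/5$. On the set $E$ of Proposition 1 we have $p_{(k)}\ge1/2+4\varepsilon$, so $q\le\delta$ there. Bernstein's inequality $|\partial_1q|\le T$ now gives
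$$\gamma T\ge q(0)-q(\gamma e_1)\ge0.7. \tag{3}$$

**The term $\sqrt{nk}$.** Given $b\in\{0,1\}^n$, simulate the stopped algorithm on $O_{\gamma b}$ with error $1/10$. Reject if it returns no set of size $k$. Otherwise, search that set for a zero of $b$ by Grover's algorithm, with $O(\sqrt k)$ queries and one-sided error $1/10$, and accept if none is found.

If $b$ has at least $k$ ones, a correct set contains only ones, so we accept with probability at least $0.7$. Otherwise we accept with probability at most $0.1$. By (F1) and Lemma 3,
$$\sqrt{nk}\lesssim\gamma T+\sqrt k.$$
This gives $\sqrt{nk}\lesssim\gamma T$ when $n$ exceeds a universal constant. For smaller $n$, the same bound follows from (3).

If $L<100$, then $\mathcal C\lesssim\sqrt{nk}/\varepsilon$ and we are done. Assume from now on that $L\ge100$.

**The term $L\log n$.** Proposition 1 applied to $q$ gives $L\log n\lesssim\gamma T$.

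**The term $\sqrt{nL}$.** By Lemma 3 and (F1), there is a polynomial $h$ of degree $O(\gamma T+L)$ with $|h(b)-q(\gamma b)|\le\delta$ on $\{0,1\}^m$. Then $h(0)\ge0.7$, and $|h(b)|\le2\delta$ for $b\ne0$. Thus $1-h/h(0)$ is within $3\delta$ of OR.

If $3\delta\ge2^{-m}$, then (F2) gives $\sqrt{nL}\lesssim\gamma T+L$. Otherwise $n\lesssim L$, and this inequality is trivial. We have already shown that $L\lesssim\gamma T$, so $\sqrt{nL}\lesssim\gamma T$.

Adding the three bounds and using $\gamma T\le90\varepsilon\bar\tau$ completes the proof. ∎

## B Proof of Theorem 2

Let $C_0$ be a large universal constant, and set
$$D=\lceil2\log(C_0Q/\delta)\rceil,\qquad d=\Big\lfloor\frac D{2Q}\Big\rfloor,\qquad s=\frac1{e(1+\log(2Q))},$$
$$M=\lceil5/\varepsilon\rceil,\qquad J=\lceil D/s\rceil,\qquad N=2JM.$$

Let $G_i=(2|0\rangle\langle0|-I)\,O_i^\dagger ZO_i$, where $Z$ flips the phase of the reward qubit. The state $|0\rangle$ is a combination of eigenvectors of $G_i$ with eigenvalues $e^{\pm\mathrm i\varphi_i}$, where $\sin^2(\varphi_i/2)=p_i$ (Brassard et al., 2002). One call to
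$$\Gamma=\sum_{|r|\le M}\sum_i|r\rangle\langle r|\otimes|i\rangle\langle i|\otimes G_i^r$$
costs $O(1/\varepsilon)$ queries. It therefore suffices to use $O(Q+L\log(2Q))$ calls to $\Gamma$.

### B.1 The window

With $\operatorname{sinc}t=\sin(t)/t$, define
$$g(t)=\operatorname{sinc}^4(t)\prod_{\ell=d+1}^D\operatorname{sinc}(est/\ell).$$
This is the characteristic function of a sum $X$ of independent centered uniform variables. Since $d+1>D/(2Q)$,
$$|X|\le4+es\sum_{\ell=d+1}^D\frac1\ell\le4+es(1+\log(2Q))=5.$$

The series $f(y)=\sum_{r\in\mathbb Z}g(r/M)e^{\mathrm iry}$ is $2\pi$ times the continuous density of $X/M$ on the circle. Hence
$$f(y)=0\quad\text{if }\operatorname{dist}(y,2\pi\mathbb Z)>5/M. \tag{4}$$
Also $g(t)=\mathbb E\cos(tX)\ge1/2$ for $|t|\le1/5$, so
$$\Lambda^2:=\sum_{|r|<JM}g(r/M)^2\ge M/20.$$

For $j\ge1$, let $I_j=\{r:(j-1)M\le|r|<jM\}$ and $g_j=\sup_{|t|\ge j-1}|g(t)|$. Each factor of the product with $\ell\le s|t|$ has modulus at most $1/e$. Counting these factors gives
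$$g_j\le16j^{-4}\min\{1,e^{d+2-sj}\}\quad(j\le J),\qquad g_j\le16j^{-4}e^{-D/2}\quad(j>J). \tag{5}$$

### B.2 A table that is evaluated lazily

Give each arm a private register consisting of a flag qubit, a pointer in $\mathbb C^N$ and a workspace for $O_i$. Write $|\bot\rangle$ for its all-zero initial state. Define the unit vector
$$\Psi_i=\frac1\Lambda\sum_{|r|<JM}g(r/M)\,|1\rangle\,|r\bmod N\rangle\,G_i^r|0\rangle.$$
The pointer has a Fourier basis $|y\rangle=N^{-1/2}\sum_{r=0}^{N-1}e^{\mathrm iry}|r\rangle$, indexed by $y\in\frac{2\pi}N\{0,\dots,N-1\}$. The *value* of $y$ is a nearest point of $\Sigma_\varepsilon$ to $\sin^2(y/2)$.

Let $\Psi_i^\infty$ be the same sum taken over all $r\in\mathbb Z$. Its component on $|y\rangle$ and on the eigenvalue $e^{\pm\mathrm i\varphi_i}$ is proportional to $f(\pm\varphi_i-y)$. The function $\sin^2(y/2)$ is even, $2\pi$-periodic and $\frac12$-Lipschitz. By (4), $\Psi_i^\infty$ is therefore supported on outcomes whose value is within $\varepsilon$ of $p_i$.

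Each $I_j$ with $j>J$ consists of two runs of $M$ consecutive integers, and each run is distinct modulo $N$. So (5) gives
$$\|\Psi_i-\Psi_i^\infty\|\le\frac{2\sqrt M}\Lambda\sum_{j>J}g_j\lesssim e^{-D/2}.$$
Let $\Psi_i^\circ$ be the normalization of $\Psi_i^\infty$. It satisfies the same bound up to a factor $2$.

Put $v_i=(|\bot\rangle-\Psi_i)/\sqrt2$. The reflection $S_i=I-2v_iv_i^\dagger$ exchanges $|\bot\rangle$ and $\Psi_i$. Define $S_i^\circ$ from $\Psi_i^\circ$ in the same way. Controlled on the query index being $i$:

- $S$ applies $S_i$ to the $i$-th register, and $S^\circ$ applies $S_i^\circ$;
- $F$ XORs the value of the $i$-th pointer into the answer register.

Defer the measurements of $\mathcal A$, and first replace each of its queries by $S^\circ FS^\circ$. With $\mathbf S=\bigotimes_iS_i^\circ$, we have $S^\circ FS^\circ=\mathbf SF\mathbf S$, because the reflections on the registers not being queried cancel. Moreover, $\mathbf S^2=I$ and $\mathbf S$ commutes with the other gates of $\mathcal A$.

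The output is thus distributed as if the registers started in $\bigotimes_i\Psi_i^\circ$ and every query were $F$. Since $F$ only uses the Fourier basis of the pointers as a control, we may measure the pointers first. The result is exactly a run of $\mathcal A$ on a table with independent entries, each within $\varepsilon$ of its mean.

Finally, $\|S-S^\circ\|\lesssim e^{-D/2}$. For $C_0$ large enough, replacing all $2Q$ occurrences of $S^\circ$ by $S$ changes the output distribution by at most $\delta/2$.

### B.3 Paying for the reflections

It remains to simulate $2Q$ calls to $S$ with error $\delta/2$. After a free controlled swap, all the $S_i$ act on one common register.

For $1\le j\le J$, a circuit $E_j=\sum_i|i\rangle\langle i|\otimes E_{j,i}$ with $j$ calls to $\Gamma$ prepares the normalized part of $-\Psi_i$ with $r\in I_j$. With $E_0=I$, we can write
$$v_i=\sum_{j=0}^J\alpha_jE_{j,i}|\bot\rangle,\qquad \alpha_0=\frac1{\sqrt2},\qquad 0\le\alpha_j\le5g_j\quad(j\ge1).$$
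The coefficients $\alpha_j$ are known. Their sum $\beta$ is at least $\|v_i\|=1$, and it is $O(1)$ by (5).

Let $\kappa=\lceil\pi\beta^2\rceil=O(1)$ and $\zeta=e^{\mathrm i\pi/\kappa}-1$, so that $|\zeta|\le\beta^{-2}$. The unitary
$$U=I+\zeta\sum_i|i\rangle\langle i|\otimes v_iv_i^\dagger=I+\sum_{j,j'}\zeta\alpha_j\alpha_{j'}\,E_j\,(I\otimes|\bot\rangle\langle\bot|)\,E_{j'}^\dagger$$
satisfies $U^\kappa=S$.

This expression has the form required by Lemma 1. The identity has weight $1/2$ and cost $0$. The pair $(j,j')$ has weight $|\zeta|\alpha_j\alpha_{j'}/2\le\alpha_j\alpha_{j'}/(2\beta^2)$ and cost $j+j'$. The remaining weight goes to the zero operator, at cost $0$. With $\sigma=s/3$,
$$\mu\le1+\frac{\rho^2-1}2\le\rho^2,\qquad\text{where }\rho=\frac1\beta\sum_j\alpha_je^{sj}.$$
The inequality $e^{sj}\le e^d(1+sj\,e^{sj-d})$ and (5) give
$$\rho\le e^d\Big(1+80e^2s\sum_{j\ge1}j^{-3}\Big)\le e^{d+O(s)}.$$

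Apply Lemma 1 with $K=2\kappa Q$. Since $Qd\le D$, the number of calls to $\Gamma$ is
$$O\left(\frac{Q(d+s)+L+\log(1/s)}s\right)=O\big(Q+(L+\log(2Q))\log(2Q)\big)=O(Q+L\log(2Q)).$$
This proves Theorem 2. ∎

## C Proof of Lemma 1

Defer all measurements, so that the algorithm is a unitary circuit followed by one measurement.

### C.1 A generating polynomial for the cost

Let $V_u$ be the circuit with block $B_u$. Let $W$ prepare $\sum_u\sqrt{\lambda_u}|u\rangle$, apply $V_u$ controlled on $u$, and undo the preparation. Its block is $U/2$, so by (1) the circuit $-WRW^\dagger RW$ has block exactly $U$.

Substitute this circuit for every call to $U$, with fresh ancillas each time. Controlled and inverse calls are treated in the same way.

Introduce a *charge qubit*, computed and erased by free gates. It equals $1$ during a call to $\Gamma$ exactly when the circuit $V_u$ or $V_u^\dagger$ containing that call is active. Let $P$ project onto this value. Let $\widetilde\Gamma$ denote one call on a fixed set of registers; it commutes with $P$. The expanded circuit is then $C(1)$, where
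$$C(z)=F_{H+1}\,(I-P+zP\widetilde\Gamma)F_H\cdots(I-P+zP\widetilde\Gamma)F_1=\sum_{r\ge0}C_rz^r$$
and the $F_h$ are free unitaries. Introducing $z$ multiplies each active $V_u$ or $V_u^\dagger$ by $z^{c_u}$.

Let $A(z)=\sum_rA_rz^r$ be the block of $C(z)$. Then $A(1)$ is the unitary to be simulated. We claim that
$$\|A(z)\|\le\mu^{9K}\quad\text{for }|z|=e^\sigma. \tag{6}$$

Since the ancillas are fresh, it suffices to bound the block of one substituted call by $\mu^9$. Expanding its two reflections gives four terms, with coefficients of modulus $1,2,2,4$. Each term is a product of factors
$$X(z)=\sum_u\lambda_uz^{ac_u}N_u,$$
where the $N_u$ are contractions independent of $z$, and the positive integers $a$ of the factors sum to $3$.

Put $z_0=z/|z|$. Then $\|X(z_0)\|\le1$, and Jensen's inequality gives
$$\|X(z)-X(z_0)\|\le\sum_u\lambda_u(e^{a\sigma c_u}-1)\le\mu^{a/3}-1.$$
So each of the four products changes by at most $\mu-1$ between $z_0$ and $z$. At $z_0$ the circuit is unitary, and its block has norm at most $1$. At $z$ its block therefore has norm at most $1+9(\mu-1)\le\mu^9$. A controlled call is a direct sum of such blocks and the identity, so it obeys the same bound. This proves (6).

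Cauchy's estimate now yields
$$\|A_r\|\le\mu^{9K}e^{-\sigma r}. \tag{7}$$

### C.2 Scheduling the branches

Fix an integer $T\ge1$. Add a position register whose basis states are *ports* $0,\dots,4T-1$ and *slots* $1,\dots,H$. In round $t=0,\dots,4T-1$, perform the following unitary operations.

1. For $h=1,\dots,H$ in order: apply $F_h$ if the position is port $t$, then exchange port $t$ with slot $h$ if the charge qubit is $1$.
2. Apply $F_{H+1}$ if the position is port $t$.
3. Apply $\widetilde\Gamma$ if the position is a slot.

Each round uses one call to $\Gamma$.

Suppose that the slots are initially empty and that port $t$ holds the vector $\xi_{0,t}$. Let $\xi_{h,t}$ be the vector at port $t$ after the $h$-th exchange of round $t$, with $\xi_{h,-1}=0$. At the start of that round, slot $h$ holds $P\widetilde\Gamma F_h\xi_{h-1,t-1}$. Hence
$$\xi_{h,t}=(I-P)F_h\xi_{h-1,t}+P\widetilde\Gamma F_h\xi_{h-1,t-1}.$$
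This is the recursion for multiplying a power series by $(I-P+zP\widetilde\Gamma)F_h$. Port $t$ therefore ends with $\sum_{t'\le t}C_{t-t'}\xi_{0,t'}$.

### C.3 Restoring interference

Before the schedule, prepare the uniform superposition over ports $0,\dots,T-1$. After it, undo the preparation of the uniform superposition over all $4T$ ports. The block of the resulting circuit is
$$B=\frac1{2T}\sum_{t'=0}^{T-1}\ \sum_{t=t'}^{4T-1}A_{t-t'}=\frac12\sum_rw_rA_r,$$
where $0\le w_r\le1$, and $w_r=1$ for all $r\le3T$. By (7),
$$\|2B-A(1)\|\le\sum_{r>3T}\|A_r\|\le\frac{\mu^{9K}e^{-3\sigma T}}\sigma=:\eta.$$

Choose
$$T=\left\lceil\frac{9K\log\mu+\log(10/(\sigma\delta^2))}{3\sigma}\right\rceil,$$
so that $\eta\le\delta^2/10$. One more application of (1) gives a circuit with $12T$ calls whose block is within $5\eta$ of $A(1)$. Its final state has overlap at least $1-5\eta$ with the ideal final state. The two output distributions are therefore within $\sqrt{10\eta}\le\delta$ in total variation. ∎

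## D Proof of Lemma 2

If at most $t$ of $m$ items are marked, all of them can be listed with certainty using $O(\sqrt{mt})$ queries (de Graaf and de Wolf, 2002, Lemma 2). We combine this with sampled pivots, as in Floyd and Rivest (1975).

Order the entries by decreasing value, breaking ties by index. Let $K_r=k+\lceil2\log(2/\delta)\rceil+r$ and $Y_0=[n]$. As long as $|Y_r|>4K_{r+1}$, draw $Y_{r+1}$ uniformly among the subsets of $Y_r$ of size $\lceil|Y_r|/2\rceil$. Read the last set entirely, and then work backwards.

Suppose that the first $K_{r+1}$ elements of $Y_{r+1}$ are known, and take the last of them as a pivot. List and read the elements of $Y_r$ that come no later than the pivot, using the bound $t=4K_{r+1}$. If this bound is valid, the list contains the first $K_r$ elements of $Y_r$. At $r=0$ it contains the $k$ largest entries.

The bound fails only if fewer than $K_{r+1}$ of the first $4K_{r+1}$ elements of $Y_r$ belong to $Y_{r+1}$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-K_{r+1}/2}$. These probabilities sum to at most $2e^{-K_0/2}\le\delta$.

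Every level, including the last, costs $O(\sqrt{|Y_r|K_{r+1}})$ queries. Since $|Y_r|\le2n/2^r$, the total is $O(\sqrt{nK_0})=O(\sqrt{n(k+L)})$. If this budget exceeds $n$, read the whole table instead. ∎
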